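# THE CRITICAL BATCH SIZE OF SLICED WASSERSTEIN MCMC DISTILLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MCMC distillation trains a one-step sampler to match Langevin refinements of its own samples. Its convergence theory uses population discrepancies and a vanishing step size $h$, but the algorithm compares a batch of $B$ samples with the refinement of that same batch. We analyze the expected update of this algorithm under the squared sliced Wasserstein loss and show that it is governed by $\lambda=\lim B\sqrt{2h}$. In every dimension, the target is asymptotically stationary if and only if $\lambda=\infty$. With a fixed batch size and vanishing step sizes and learning rates, an unrestricted generator collapses to a point on every strongly log-concave target. In one dimension we identify the whole training limit. It is a Fokker–Planck equation with an explicit nonlinear diffusion, of porous-medium type at low density. Training converges to the target exactly when $\lambda=\infty$. For double-well targets there is a second sharp threshold, below which the iteration has a continuum of fixed points with different mode weights.

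## 1 INTRODUCTION

Amortized MCMC replaces a long Markov chain by a generator that samples in one pass (Li et al., 2017). Each training round moves the generator's samples by a short chain, the teacher, and fits the generator to the result. Anonymous (2027) and Pauline et al. (2026) implement the fit with sample-based discrepancies, including the sliced Wasserstein distance.

Both works prove convergence at the population level. Anonymous (2027) assumes Langevin steps $h_k\to0$ and population fitting errors $o(h_k)$, and notes that such schedules differ from those used in practice. Pauline et al. (2026) analyze exact Langevin diffusion with exact Wasserstein updates. Neither analysis covers a finite batch. In Algorithm 1 of Anonymous (2027), moreover, student and teacher share their latent variables, so the teacher batch is a small perturbation of the student batch.

We ask what this shared-batch algorithm learns, and how large its batch must be as the step shrinks. If the Langevin noise is smaller than the spacing of the projected batch, sorting pairs most samples with their own refinements. The noise then averages out of the gradient, and only the drift remains. The student therefore learns the teacher's diffusion only through samples that change order.

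Minibatch transport is known to be biased (Bellemare et al., 2017; Fatras et al., 2020), and regression on a minibatch plan is known to shrink variance (*Generative Couplings*, 2026). Boïté et al. (2026) quantify the bias for independent batches from fixed marginals. Han et al. (2026) observe a self-matching bias when a batch is transported to itself. Here the two marginals merge and the signal has size $h$, so the bias must be resolved at that order and followed through many rounds.

The scale $\sqrt h\asymp1/B$ is familiar from planted matching (Kunisky & Niles-Weed, 2022), and counting crossings comes from the theory of single-file diffusion (Harris, 1965). Other modifications of transport also produce diffusions: entropic regularization adds linear diffusion to the JKO scheme (Baradat et al., 2025), and quadratic regularization is linked to the porous medium equation (Garriz-Molina et al., 2024). Our treatment of sorting by monotone operators is in the spirit of Brenier (2009).

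Our contributions are the following.

- **A threshold in every dimension.** We compute the limiting expected gradient for general generators. It vanishes at the target exactly when $B^2h\to\infty$. We also prove a finite-step obstruction and collapse at fixed batch size.
- **The training limit on the line.** We derive the limiting equation without assuming a convex energy or any regularity of the iterates. This gives a necessary and sufficient condition for convergence, with no hypothesis on fitting errors.
- **A threshold for mode weights.** For a double well we find the critical value of $B\sqrt{2h}$ below which mode weights can stay wrong forever.

## 2 BACKGROUND

**Langevin teacher.** The target is $\pi\propto e^{-U}$ on $\mathbb R^d$. With $\sigma=\sqrt{2h}$, one step of the unadjusted Langevin algorithm (ULA) is

$$Y=X-h\nabla U(X)+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_d).\tag{1}$$

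**Quantile functions.** Let $\mathcal Q$ be the cone of nondecreasing functions in $L^2(0,1)$. Each $Q\in\mathcal Q$ is the quantile function of a law on $\mathbb R$, and $\|Q-R\|$ is the $W_2$ distance between the laws. By Helly's theorem, subsets of $\mathcal Q$ bounded in $L^4$ are relatively compact in $L^2$. Truncating $Q$ and using monotone convergence gives

$$\int f\,dQ=-\langle f',Q\rangle\qquad\text{for }0\le f\in H_0^1(0,1).\tag{2}$$

**Monotone operators.** We use two facts about Hilbert spaces (Brezis, 1973, Chapters II–III). First, a monotone operator $A$ is maximal if $I+A$ is onto. Second, if $A$ is maximal monotone and $F$ is $L$-Lipschitz, then $-\dot R\in AR+F(R)$ has a unique locally Lipschitz solution from every point in the domain of $A$. The solution map is $e^{Lt}$-Lipschitz and extends to the closure of the domain.

## 3 METHOD

A round draws independent latents $Z_1,\dots,Z_B$, sets $X_i=G(Z_i)$, and refines each $X_i$ to $Y_i$ by (1). For a uniform unit vector $e$, put $x_i=e\cdot X_i$ and $y_i=e\cdot Y_i$. Let $r_i$ be the rank of $x_i$, with ties broken by a rule symmetric in the indices. Writing $y_{(r)}$ for order statistics, the loss is

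$$\widehat D=\frac1B\sum_i\Delta_i^2,\qquad \Delta_i=y_{(r_i)}-x_i.\tag{3}$$

Averaging over several directions does not change the expected gradient.

**Parametric generators.** For a scalar parameter $\theta$, let $J_i=\partial_\theta G_\theta(Z_i)$. With the teacher held fixed, the expected gradient is

$$\bar g=-2\,\mathbb E[(e\cdot J_1)\Delta_1].\tag{4}$$

**Unrestricted generators.** Expected gradient descent over all square-integrable generators, with learning rates $\eta_k\in(0,1]$, is

$$G_{k+1}=G_k+\eta_kv_k,\qquad v_k(z)=\mathbb E[e\Delta_1\mid Z_1=z].\tag{5}$$

Round $k$ uses $G_k$, $B_k$ and $h_k$. We write $\mu_k$ for the law of $G_k(Z)$ and $t_k=\sum_{l<k}\eta_lh_l$.

**One dimension.** For $d=1$ we take $Z$ uniform on $(0,1)$ and $G=Q\in\mathcal Q$, and break ties by the order of the latents. Then (5) becomes

$$Q_{k+1}=(1-\eta_k)Q_k+\eta_k\mathcal TQ_k,\qquad \mathcal TQ=S\big(Q-hU'(Q)\big),\tag{6}$$

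where

$$SQ(u)=\mathbb E[y_{(r_1)}\mid Z_1=u]\quad\text{for}\quad y_i=Q(Z_i)+\sigma\xi_i .$$

A student $R\in\mathcal Q$ has expected loss $\|R-\mathcal TQ\|^2$ plus a constant. Thus $\eta_k=1$ is exact minimization of the expected batch loss over $\mathcal Q$.

## 4 THE BATCH-SIZE THRESHOLD

The following assumption holds throughout. The letters $c,C$ denote positive constants that may change from line to line.

**Assumption 4.1.** $U\in C^2$, $\nabla U$ is $L$-Lipschitz, and $x\cdot\nabla U(x)\ge c|x|^2-C$. All step sizes satisfy $h\le\min(1,1/L)$.

A *$\lambda$-sequence* is a sequence of pairs $(B,h)$ with $h\to0$ and $B\sigma\to\lambda\in[0,\infty]$.

### 4.1 Decomposition of the update into crossings

For $I\subset\{1,\dots,B\}$, let $N_-(s)=\#\{i\in I:y_i>s\}$ and $N_+(s)=\#\{i\notin I:y_i\le s\}$. Our starting point is the identity

$$\sum_{i\in I}y_i-\sum_{r\le|I|}y_{(r)}=\int_{\mathbb R}\min\{N_-(s),N_+(s)\}\,ds.\tag{7}$$

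Take $I$ to be the student samples to the left of a cut. The left side is then the total leftward push that sorting gives them, which we regard as a pressure. Near a point of density $\rho$, the crossing counts are approximately Poisson with means of order $B\sigma\rho$.

Let $\psi(t)=\mathbb E(\xi-t)_+$ for a standard normal $\xi$. Let $N_a,N'_b$ be independent Poisson variables with means $a,b$. Define

$$p(z)=2\int_{\mathbb R}\mathbb E\min\{N_{z\psi(t)},N'_{z\psi(-t)}\}\,dt,\qquad H(z)=\int_0^z\frac{dp(s)}s,\tag{8}$$

and let $q(z)$ be the average of $\Pr(N_{z\psi(t)}=N'_{z\psi(-t)})$ over $t\sim\mathcal N(0,1)$, with $q(\infty)=0$. The limiting pressure is

$$P_\lambda(\rho)=p(\lambda\rho)/\lambda,\qquad P_0(\rho)=0,\qquad P_\infty(\rho)=\rho.$$

Appendix A.1 proves (7) and shows that $p$ and $H$ are increasing homeomorphisms of $[0,\infty)$. For $z>0$,

$$0<p(z)<z,\qquad p(z)\sim\kappa z^2\ \ (z\to0),\qquad z-p(z)\le C\sqrt z,\tag{9}$$

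where $\kappa=\frac13\mathbb E(\sqrt2\,\xi)_+^3\approx0.752$. Consequently $H(z)\sim2\kappa z$ at zero and $H(z)=\log z+O(1)$ at infinity.

### 4.2 The threshold in every dimension

**Theorem 4.2 (Limiting gradient).** *Fix square-integrable $X=G_\theta(Z)$ and $J=\partial_\theta G_\theta(Z)$. Suppose that, for almost every $e$, the projection $x=e\cdot X$ has a density $\rho_e$ and $j_e(s)=\mathbb E[e\cdot J\mid e\cdot X=s]$ has a Lipschitz version, with $\mathbb E_e\operatorname{Lip}(j_e)<\infty$. Put $b=-e\cdot\nabla U(X)$. Along every $\lambda$-sequence,*

$$-\frac{\bar g}{2h}\longrightarrow\mathbb E\left[j_e(x)\,b+q(\lambda\rho_e(x))\big(e\cdot J-j_e(x)\big)b+j_e'(x)\frac{P_\lambda(\rho_e(x))}{\rho_e(x)}\right].\tag{10}$$

*If $X\sim\pi$, the limit vanishes for every such $J$ if and only if $\lambda=\infty$.*

The Lipschitz condition holds for output shifts and for the output scale $J=X$. At $\lambda=0$ the limit is $-\mathbb E[J\cdot\nabla U(X)]/d$, so training simply minimizes the mean energy.

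The obstruction is already visible at a finite step size.

**Proposition 4.3.** *If $\bar g=0$ for $J=X$, then*

$$\frac1d\mathbb E[X\cdot\nabla U(X)]-\frac h{2d}\mathbb E|\nabla U(X)|^2=1-\frac{\mathbb E\widehat D}{2h}.\tag{11}$$

*If $h\,\mathbb E|\nabla U(X)|^2\le2d$ and all projected densities are at most $\bar\rho$, then*

$$\frac{\mathbb E\widehat D}{2h}\ge\frac1{4+32\bar\rho B\sigma}.$$

Under $\pi$, the first term of (11) equals one. Consider generators with a trainable output scale and uniformly bounded projected densities. Their stationary points cannot approach $\pi$ in $W_2$ as $h\to0$ unless $B^2h\to\infty$.

**Remark.** Identity (11) also holds if the teacher uses independent latents. Comparing batch means then gives $\mathbb E\widehat D\ge\operatorname{tr}\operatorname{Cov}(X)/(dB)$, so the stronger condition $Bh\to\infty$ is necessary.

At fixed batch size we can follow the iteration without any density assumption.

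**Theorem 4.4 (Collapse).** *Fix $d$ and $B$, and suppose $x\cdot\nabla U(x)\ge c|x|^2$. If $h_k\to0$, $\eta_k\to0$ and $\sum_k\eta_kh_k=\infty$, then (5) satisfies $W_2(\mu_k,\delta_0)\to0$ from every initial generator.*

This covers strongly convex energies, with the origin placed at the mode. It does not contradict the conditional theorem of Anonymous (2027). It shows that training at fixed batch size does not deliver that theorem's hypotheses. The three results are proved in Appendices A.2–A.4.

### 4.3 The training limit on the line

Let $d=1$. The limiting equation is

$$\partial_t\rho=\partial_x(\rho U')+\partial_x^2P_\lambda(\rho).\tag{12}$$

Its diffusion is nearly linear where $\rho\gg1/\lambda$. Where $\rho\ll1/\lambda$, it is approximately the porous-medium term $\kappa\lambda\,\partial_x^2\rho^2$. Appendix A.6 constructs its flow $\Phi_t$ on $\mathcal Q$.

**Theorem 4.5 (Limiting equation).** *Fix $\lambda\in[0,\infty]$, $T,\varepsilon>0$ and a compact set of initial conditions in $\mathcal Q$. If all $(h_k,B_k\sqrt{2h_k})$ lie in a small enough neighborhood of $(0,\lambda)$, then, for any learning rates,*

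$$\|Q_k-\Phi_{t_k}Q_0\|\le\varepsilon\qquad\text{whenever }t_k\le T.$$

We call the following laws *$\lambda$-equilibria*.

- For $\lambda=\infty$: the target $\pi$.
- For $0<\lambda<\infty$: any continuous probability density such that each component of $\{\rho>0\}$ is a component of some sublevel set $\{U<\ell\}$, on which $\rho=\lambda^{-1}H^{-1}(\ell-U)$. The level $\ell$ may depend on the component.
- For $\lambda=0$: any law supported on $\{U'=0\}$.

For strongly convex $U$ there is exactly one, denoted $\pi_\lambda$. For $0<\lambda<\infty$ it is

$$\pi_\lambda=\lambda^{-1}H^{-1}\big((\ell_\lambda-U)_+\big),\tag{13}$$

with $\ell_\lambda$ fixed by normalization.

**Theorem 4.6 (Sharp threshold).**

1. *For every $B$ and $h$, the map $\mathcal T$ has a fixed point, and the law of every fixed point has compact support.*
2. *Along a $\lambda$-sequence, fixed points are relatively compact in $W_2$, and all their limit points are $\lambda$-equilibria.*
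3. *Suppose $(B_k,h_k)$ is a $\lambda$-sequence, $\sum_k\eta_kh_k=\infty$, and $\mu_0$ has a finite fourth moment. Then $\mu_k\to\pi$ weakly if and only if $\lambda=\infty$. If $U$ is strongly convex, then $W_2(\mu_k,\pi_\lambda)\to0$ for every $\lambda$.*

The proofs are in Appendices A.5–A.9.

## 5 EXAMPLES

### 5.1 Gaussian target

For $U=x^2/2$, the law (13) is supported on an interval $[-a_\lambda,a_\lambda]$. The asymptotics of $H$ and the normalization give

$$a_\lambda\sim(3\kappa\lambda)^{1/3}\quad(\lambda\to0),\qquad a_\lambda\sim\sqrt{2\log\lambda}\quad(\lambda\to\infty).$$

For small $\lambda$ the learned density is a narrow parabola. For large $\lambda$ it is nearly Gaussian, but has no tails.

The experiments of Anonymous (2027) use $B=1024$ and five teacher steps. Treating these as one step gives $B\sigma$ between about 160 and 720 after annealing. This comparison is only indicative, but it is consistent with the good fits they report.

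### 5.2 Double-well target

Suppose $U'$ vanishes only at $x_-<x_*<x_+$ and changes sign at each point. Define

$$\lambda_\pm=\int_{\pm(x-x_*)>0}H^{-1}\big((U(x_*)-U(x))_+\big)\,dx,\qquad\lambda_c=\lambda_-+\lambda_+.$$

**Theorem 5.1 (Frozen mode weights).** *Consider a $\lambda$-sequence with $0<\lambda<\infty$.*

1. *If $\lambda\ge\lambda_c$, all fixed points of $\mathcal T$ converge to the single law (13).*
2. *If $\lambda<\lambda_c$, let $\mathcal A$ be a compact subset of the interval $\{a\in[0,1]:\lambda a<\lambda_-,\ \lambda(1-a)<\lambda_+\}$. Far enough along the sequence, $\mathcal T$ has, for every $a\in\mathcal A$, a fixed point with mass exactly $a$ to the left of $x_*$ and $1-a$ to the right.*

The proof is in Appendix A.10. These are exact fixed points at finite $B$ and positive $h$, although the teacher can cross the barrier. The map $\mathcal T$ preserves order, so a run started stochastically to the left of such a fixed point keeps mass at least $a$ in the left well forever. If $\lambda<\lambda_-$, we may take $a=1$, and the right mode is never found.

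The growth of $H$ gives universal constants such that

$$c\,\pi\{U\le U(x_*)-1\}\le\lambda_c\,\pi(x_*)\le C.$$

For deep wells, the critical batch size is therefore of order $1/(\sqrt h\,\pi(x_*))$, which is exponential in the barrier height.

## 6 CONCLUSION

Shared-batch sliced Wasserstein distillation replaces Langevin diffusion by a density-dependent diffusion. Recovering the teacher as $h\to0$ requires $B\gg h^{-1/2}$, and on the line this is sufficient. A smaller learning rate cannot substitute for a larger batch.

Our results concern the expected gradient and a single ULA step. We do not analyze gradient noise, adaptive optimizers, or the MMD and Sinkhorn losses. For $d\ge2$ we prove that $B^2h\to\infty$ makes the target asymptotically stationary, but not that training converges to it.

**AI use statement.** This paper, including its proofs, was produced by an AI system.

## A THEORETICAL DETAILS AND PROOFS

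We repeatedly use that sorting preserves the coordinatewise order and is 1-Lipschitz in $\ell^2$ and $\ell^\infty$.

### A.1 Crossing counts and the pressure

Put $k=|I|$. Exactly $k-N_-+N_+$ of the $y_i$ are at most $s$, and $k-N_-$ of these have $i\in I$. The left side of (7) therefore equals

$$\int\big[\min(k,\,k-N_-+N_+)-(k-N_-)\big]\,ds,$$

which is its right side.

Let $m(a,b)=\mathbb E\min(N_a,N'_b)$. For $a,b>0$, this function is continuous and strictly increasing, and $m(a,b)<\min(a,b)$. Also $m(a,b)\le ab$, and $m(za,zb)/z^2\to ab$ as $z\to0$. For $a\le b$,

$$a-m(a,b)\le a-m(a,a)=\tfrac12\mathbb E|N_a-N'_a|\le\sqrt{a/2}.$$

Now (9) follows from the integrability of $\sqrt{\psi(|t|)}$ and the identities

$$2\int\psi(|t|)\,dt=1,\qquad2\int\psi(t)\psi(-t)\,dt=\tfrac13\mathbb E(\xi-\xi')_+^3=\kappa,$$

where $\xi'$ is an independent copy of $\xi$. The asymptotics of $H$ follow from $H(z)=p(z)/z+\int_0^zp(s)s^{-2}ds$.

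**Lemma A.1.** *Let $N_-,N_+$ be two cells of a multinomial with $B$ or $B-1$ trials and probabilities $\sigma\alpha_-,\sigma\alpha_+$. Then*

$$M(\alpha_-,\alpha_+):=\frac{\mathbb E\min(N_-,N_+)}{B\sigma}\le\min(\alpha_-,\alpha_+).$$

*Suppose $\alpha_-\to\rho\psi(t)$ and $\alpha_+\to\rho\psi(-t)$ along a $\lambda$-sequence. Then $M$ has a limit whose integral over $t$ is $P_\lambda(\rho)/2$. If $\rho>0$ and $t\ne0$, then $\Pr(N_-=N_+)$ has a limit whose Gaussian average over $t$ is $q(\lambda\rho)$.*

*Proof.* The inequality follows from $\mathbb EN_\pm\le B\sigma\alpha_\pm$. For $0<\lambda<\infty$, the counts converge to independent Poisson variables and have bounded second moments. For $\lambda=0$, use $\min(N_-,N_+)\le N_-N_+$ and $\mathbb EN_\pm\to0$. For $\lambda=\infty$, the ratios $N_\mp/(B\sigma)$ converge in $L^2$ to $\rho\psi(\pm t)$, and these limits differ if $\rho>0$ and $t\neq0$. ∎

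### A.2 Proof of Theorem 4.2

Fix $e$ and drop it from the subscripts. Write $y_i=x_i+hb_i+\sigma\xi_i$ with scalar standard normal $\xi_i$.

**Crossing probabilities.** For $I=\{i:x_i\le x\}$ and $s=x+\sigma t$, the counts in (7) have parameters

$$\alpha_-(x,t)=\sigma^{-1}\Pr(x_1\le x<y_1-\sigma t),\qquad\alpha_+(x,t)=\sigma^{-1}\Pr(y_1-\sigma t\le x<x_1).$$

Deleting the drift changes each by at most $h\mathbb E|b_1|/\sigma\to0$ in $L^1(dx)$. Without drift, $\alpha_\mp(\cdot,t)$ is $\rho$ convolved with an approximate identity of mass $\psi(\pm t)$. Hence $\alpha_\mp\to\rho(x)\psi(\pm t)$ in $L^1(\mathbb R\times[-T,T])$ for every $T$. Passing to subsequences, we may also assume convergence almost everywhere. Since $h\le\sigma$,

$$\int\min(\alpha_-,\alpha_+)\,dx\le\mathbb E\big(|\xi_1|+|b_1|-|t|\big)_+,\tag{14}$$

which is integrable in $t$.

We split $e\cdot J_1$ into $j(x_1)$ and a remainder.

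**The conditional mean.** Since $\sum_i(y_{(r_i)}-y_i)=0$, summation by parts gives

$$\sum_ij(x_i)(y_{(r_i)}-y_i)=\int j'(x)\sum_{x_i\le x}(y_i-y_{(r_i)})\,dx.$$

Apply (7) and take expectations:

$$h^{-1}\mathbb E[j(x_1)\Delta_1]=\mathbb E[j(x_1)b_1]+2\iint j'(x)M(\alpha_-,\alpha_+)\,dt\,dx.$$

On $|t|\le T$, the function $M$ is dominated by the $L^1$-convergent $\alpha_-$. The rest is controlled by (14). By Lemma A.1, the last term tends to $\int j'P_\lambda(\rho)\,dx$.

**The remainder.** Let $\Lambda(x,a)$ be the mean of $\Delta_1$ when $x_1=x$ and $y_1=x+a+\sigma\xi_1$, with the other samples unchanged. Its derivative in $a$ is the probability that $y_1$ has rank $r_1$. This happens exactly when $N_-(y_1)=N_+(y_1)$, counting the other $B-1$ samples. Lemma A.1 therefore gives $\partial_a\Lambda(x,0)\to q(\lambda\rho(x))$ for $\rho$-almost every $x$.

Comparing shifted Gaussians in total variation gives $|\partial_a\Lambda(x,a)-\partial_a\Lambda(x,0)|\le|a|/\sigma$. The remainder is orthogonal to $\Lambda(x_1,0)$, so dominated convergence yields

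$$\frac{\mathbb E[(e\cdot J_1-j(x_1))\Delta_1]}h=\mathbb E\Big[(e\cdot J_1-j(x_1))\frac{\Lambda(x_1,hb_1)-\Lambda(x_1,0)}h\Big]\to\mathbb E\big[(e\cdot J_1-j(x_1))\,b_1\,q(\lambda\rho(x_1))\big].$$

Both parts are bounded by $C(1+\operatorname{Lip}j_e)$. Integrating over $e$ proves (10).

Finally, let $X\sim\pi$. For $\lambda=\infty$, the limit is $\mathbb E[j_e(x)b+j_e'(x)]$, which vanishes by integration by parts. For $\lambda<\infty$ and $J=X$, we have $j_e(s)=s$, and the limit is $-1+\mathbb E_e\int P_\lambda(\rho_e)<0$. ∎

### A.3 Proof of Proposition 4.3

Identity (11) follows by taking expectations in

$$-\frac2B\sum_ix_i\Delta_i=\widehat D+\frac1B\sum_i(x_i^2-y_i^2).$$

For the lower bound, condition on $e$ and the $X_i$, and let $p_{ij}$ be the probability that $y_j=y_{(r_i)}$. Gaussian integration by parts gives $\mathbb E[\Delta_i\,e\cdot\xi_j]=\sigma p_{ij}$. By Bessel's inequality, $\mathbb E\Delta_i^2\ge\sigma^2\sum_jp_{ij}^2$.

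Removing the conditioning, the triangle inequality gives

$$\frac1B\mathbb E\sum_{i,j}p_{ij}(x_i-x_j)^2\le2\mathbb E\widehat D+2\mathbb E(y_1-x_1)^2\le4\mathbb E(y_1-x_1)^2\le8\sigma^2.$$

By Markov's inequality, pairs with $|x_i-x_j|\le4\sigma$ carry expected $p$-mass at least $B/2$. Their expected number is at most $B(1+8\bar\rho B\sigma)$. Cauchy–Schwarz now gives $B^{-1}\mathbb E\sum p_{ij}^2\ge1/(4+32\bar\rho B\sigma)$. ∎

### A.4 Proof of Theorem 4.4

We modify the second moment so that it does not grow when a heavy cluster expands. Constants may depend on $B,d,U$, but not on the parameter $K\ge2$ below.

**A Lyapunov function.** Set $\epsilon=K^{-2}$ and choose $\delta$ with $\delta^\epsilon=K^{-2}$. Let $\beta(z)=(1+|z|^2/\delta^2)^{-\epsilon/2}$, and define $\omega$ by $\omega(0)=0$ and $\nabla\omega(z)=\beta(z)z$. Then

$$\nabla^2\omega=\beta\Big(I-\frac{\epsilon\,zz^\top}{\delta^2+|z|^2}\Big)\succeq0,\qquad|\nabla\omega(z)|\le K^{-2}(1+|z|),$$

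and $\beta\ge1/2$ on $|z|\le\delta$. For a generator with law $\mu$ and independent $X,X'\sim\mu$, put

$$V=\tfrac12\mathbb E|X|^2-\tfrac K2\mathbb E\,\omega(X-X'),\qquad\phi(x)=x-K(\nabla\omega*\mu)(x),\qquad a=1+\mathbb E|X|^2.$$

The bound on $\nabla\omega$ gives

$$0\le\tfrac12\mathbb E|X|^2-V\le Ca/K,\qquad\mathbb E[\phi(X)\cdot\nabla U(X)]\ge c\,\mathbb E|X|^2-Ca/K.\tag{15}$$

The second term of $V$ is concave in the generator, and $\mathbb E|v|^2\le\mathbb E\widehat D\le Cha$. One step of (5) therefore increases $V$ by at most $\eta\,\mathbb E[\phi(X)\cdot v(Z)]+C\eta^2ha$, where

$$\mathbb E[\phi\cdot v]=-\frac hd\mathbb E[\phi\cdot\nabla U]+\frac1B\mathbb E\sum_i(e\cdot\phi(X_i))(y_{(r_i)}-y_i).\tag{16}$$

**The sorting term.** Let $W=\max_i|Y_i-X_i|$. Summation by parts writes the last sum as $\sum F_{ij}\,e\cdot(\phi(X_j)-\phi(X_i))$, over pairs with $r_j=r_i+1$. Here $F_{ij}$ is the quantity (7) for the cut between them. It lies in $[0,2BW]$ and vanishes if $x_j-x_i>2W$.

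With $D_{ij}=|X_i-X_j|$, the Hessian formula gives

$$e\cdot(\phi(X_j)-\phi(X_i))\le c_{ij}(x_j-x_i)+D_{ij}/K,$$

where $c_{ij}\le1$ is the average of $1-K\beta*\mu$ over the segment from $X_i$ to $X_j$.

Suppose $D_{ij}\le\delta/2$. If the closed ball of radius $\delta/2$ about $X_i$ has $\mu$-mass at least $2/K$, then $c_{ij}\le0$. Let $E_{ij}$ be the event that $D_{ij}\le\delta/2$ and this ball has mass less than $2/K$. For fixed $i\neq j$, independence gives $\Pr(E_{ij})\le2/K$.

The probability over $e$ that $|x_i-x_j|\le2W$ is at most $\min(1,CW/D_{ij})$. After averaging over $e$, each ordered pair thus contributes at most

$$CW^2\big[\mathbf 1_{E_{ij}}+\min(1,W/\delta)+1/K\big].$$

This expression increases with $W$, and $W\le2\max(\sigma\max_i|\xi_i|,\ hL\max_i|X_i|)$. The noise is independent of $E_{ij}$. Hence the last term of (16) is at most $Ch(1/K+\sqrt h/\delta+ha)$.

**Conclusion.** Fix a large $K$. For all large $k$, these estimates give

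$$V_{k+1}\le V_k+\eta_kh_k(-cV_k+C/K).$$

Thus $\limsup V_k\le C/K$, and (15) gives $\limsup\int|x|^2d\mu_k\le C/K$. Let $K\to\infty$. ∎

### A.5 The sorting operator

From now on $d=1$. For $Q\in\mathcal Q$, take $y_i=Q(Z_i)+\sigma\xi_i$ and $I=\{i:Z_i\le u\}$, and define

$$\Pi[Q](u)=\frac1{Bh}\int\mathbb E\min\{N_-(s),N_+(s)\}\,ds.$$

**Lemma A.2.** *The map $S$ sends $\mathcal Q$ to itself, preserves order, and is 1-Lipschitz. Moreover, $\Pi[Q]\in H_0^1$ and*

$$SQ=Q-h\,\Pi[Q]'.\tag{17}$$

*Also $\|SQ-Q\|\le\sigma$, $|SQ-Q|\le\sigma\mathbb E\max_i|\xi_i|$, and $\int f(SQ)\le\mathbb Ef(y_1)$ for convex $f$.*

*Proof.* Increasing $Z_1$ with all other variables fixed cannot decrease $y_1$ or $r_1$. It therefore cannot decrease $y_{(r_1)}$, so $SQ$ is nondecreasing. Order preservation and the inequalities follow from the properties of sorting, exchangeability and Jensen's inequality. Taking expectations in (7) gives $h\Pi[Q](u)=\int_0^u(Q-SQ)$, which vanishes at $u=0$ and $u=1$. ∎

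Since $hL\le1$, the map $\mathcal T$ also preserves $\mathcal Q$ and order, and it is $(1+hL)$-Lipschitz.

Let $w(u)=\min(u,1-u)$. A *test profile* is a $C^1$ function $R$ on $(0,1)$ with $R'>0$ and $1/R'=\delta w$ near both endpoints, for some $\delta>0$.

**Lemma A.3.** *For a test profile $R$, along a $\lambda$-sequence,*

$$\int\big|\Pi[R]-P_\lambda(1/R')\big|\,dQ\to0$$

*uniformly over bounded sets of $Q\in\mathcal Q$.*

*Proof.* The law of $R$ has a positive continuous density $\rho$, proportional to $e^{-\delta|x|}$ in each tail. Hence $\rho(x+y)\le C\rho(x)e^{\delta|y|}$. At $x=R(u)$ we have $\Pi[R](u)=2\int M(\alpha_-,\alpha_+)\,dt$, where

$$\alpha_\mp=\int_0^\infty\rho(x\mp\sigma r)\Pr(\xi>r\pm t)\,dr.$$

Once $\delta\sigma\le1$,

$$\min(\alpha_-,\alpha_+)\le C\rho(x)\int_0^\infty e^r\Pr(\xi>r+|t|)\,dr,$$

which is integrable in $t$. Since $\rho(R(u))=1/R'(u)\le Cw(u)$, this shows $\Pi[R]\le Cw$. Applying Lemma A.1 along convergent sequences of $u$ gives $\Pi[R]\to P_\lambda(1/R')$ locally uniformly. The difference is therefore $o(1)\,w^{3/4}$ uniformly on $(0,1)$. Finally, $\int w^{3/4}dQ\le C\|Q\|$ by (2). ∎

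### A.6 The limiting operator

For $\lambda>0$, call $(R,\Pi)\in\mathcal Q\times H_0^1$ *admissible* if $\Pi>0$ almost everywhere and

$$dR=\frac{du}{P_\lambda^{-1}(\Pi)}\quad\text{on the open set }\{\Pi>0\}.$$

For $\lambda=0$, the admissible pairs are $(R,0)$ with $R\in\mathcal Q$.

**Lemma A.4.** *For $\lambda>0$, the graph $A=\{(R,\Pi'):(R,\Pi)\text{ admissible}\}$ is maximal monotone in $L^2(0,1)$, and its domain is dense in $\mathcal Q$.*

*Proof.* By (2),

$$\langle\Pi_1'-\Pi_2',R_1-R_2\rangle=\int(\Pi_2-\Pi_1)\,d(R_1-R_2).$$

The absolutely continuous part is nonnegative because $1/P_\lambda^{-1}$ decreases. The singular part of $dR_i$ lives on $\{\Pi_i=0\}$, so it also contributes nonnegatively.

Let $\Gamma$ be a primitive of $1/P_\lambda^{-1}$, which is concave. Given $F\in L^2$ and $\tau>0$, minimize

$$\frac1{2\tau}\|F-\tau\Pi'\|^2-\int\Gamma(\Pi)\qquad\text{over }0\le\Pi\in H_0^1.$$

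The functional is convex, coercive and lower semicontinuous. It is finite at $w$ because $P_\lambda^{-1}(s)\ge s$. Let $\Pi$ be a minimizer and put $R=F-\tau\Pi'$. Varying by $0\le\zeta\in C_c^\infty$ gives, by monotone convergence,

$$-\int R\zeta'\ge\int\zeta/P_\lambda^{-1}(\Pi).$$

Thus $R$ is nondecreasing and $\Pi>0$ almost everywhere. Two-sided variations give equality inside $\{\Pi>0\}$. The pair is admissible, so $I+\tau A$ is onto.

If $F\in\mathcal Q$, then

$$\|R-F\|^2=\tau\int\Pi\,d(R-F)\le\tau\int\Pi\,dR\le\tau,$$

which proves density. ∎

**The flow.** Let $\Phi_t$ be the flow of $\dot R=-U'(R)-\Pi'$ with $(R,\Pi)$ admissible. It exists by Section 2 when $\lambda>0$, and it is the pointwise ODE flow when $\lambda=0$.

For $\lambda>0$, an admissible $R$ is strictly increasing and is $C^1$ on each component of $\{\Pi>0\}$. Its law has a continuous distribution function $F_R$ and the continuous density $\rho=P_\lambda^{-1}(\Pi\circ F_R)$. Integrating by parts on each component gives

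$$-\int f'(R)\Pi'\,du=\int f''P_\lambda(\rho)\,dx\qquad(f\in C_c^\infty).$$

Solutions started in the domain therefore solve (12) weakly, and $\Phi_t$ is their continuous extension to $\mathcal Q$. For $\lambda=\infty$, uniqueness for the linear Fokker–Planck equation with Lipschitz drift identifies $\Phi_t$ with the Langevin semigroup.

### A.7 A one-step inequality

The next lemma transfers Lemma A.3 from test profiles to arbitrary iterates.

**Lemma A.5.** *Fix an admissible pair $(R,\Pi)$ and $C_0,\varepsilon>0$. There is $R_\varepsilon$ with $\|R_\varepsilon-R\|\le\varepsilon$ such that, for $(h,B\sigma)$ near $(0,\lambda)$,*

$$\|S(Q-hF)-R_\varepsilon\|^2\le\|Q-R_\varepsilon\|^2-2h\langle Q-R,F+\Pi'\rangle+\varepsilon h\tag{18}$$

*whenever $\|Q\|,\|F\|\le C_0$ and $Q-hF\in\mathcal Q$.*

*Proof.* We first show that for every $\epsilon>0$ there is a test profile $\widehat R$ with

$$\|\widehat R-R\|\le\epsilon,\qquad P_\lambda(1/\widehat R')\le\Pi+\epsilon w,\qquad\int P_\lambda(1/\widehat R')\,d\widehat R\ge\int\Pi\,dR-\epsilon.\tag{19}$$

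For $\lambda>0$, put $g=P_\lambda^{-1}(\Pi)$ and write $dR=du/g+\nu$ with $\nu$ singular. Take

$$\widehat R'=\frac1{\max(\chi g,\delta w)}+n,$$

where $\delta\le\epsilon$, the cutoff $0\le\chi\le1$ lies in $C_c(0,1)$, and $n$ mollifies the restriction of $\nu$ to a compact subinterval. The middle bound in (19) holds because $1/\widehat R'\le\max(g,\delta w)$ and $P_\lambda(s)\le s$.

Base all primitives at an interior point that is not an atom of $\nu$. Let $\chi\uparrow1$ and then $\delta\downarrow0$. By dominated and then monotone convergence, the primitive of the first summand tends in $L^2$ to that of $1/g$. We can choose $n$ small in measure, since $\nu$ is singular, with primitive close in $L^2$ to that of $\nu$. Thus $\widehat R\to R$ in $L^2$ and $1/\widehat R'\to g$ in measure. The last bound follows by bounded convergence, since $P_\lambda(s)/s\le1$.

For $\lambda=0$, (19) only requires test profiles to be dense in $\mathcal Q$. This follows from the previous case and Lemma A.4.

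Now (17), (2), Lemma A.3 and (19) give, uniformly over bounded sets of $Q^+\in\mathcal Q$,

$$\frac1h\langle Q^+-\widehat R,S\widehat R-\widehat R\rangle=\int\Pi[\widehat R]\,d(Q^+-\widehat R)\le-\langle Q^+-R,\Pi'\rangle+C\epsilon+o(1).\tag{20}$$

Take $Q^+=S(Q-hF)$, so that $\|Q^+-Q\|\le\sigma+hC_0$. Then

$$\|Q^+-\widehat R\|^2\le\|Q^+-S\widehat R\|^2+2\langle Q^+-\widehat R,S\widehat R-\widehat R\rangle.$$

By Lemma A.2, the first term on the right is at most $\|Q-hF-\widehat R\|^2$. Expand this square, apply (20), and take $R_\varepsilon=\widehat R$ with $\epsilon$ small. ∎

By convexity of the squared norm, (18) holds for a step of (6) with $F=U'(Q)$ and with $\eta h$ in place of $h$ on the right.

### A.8 Proof of Theorem 4.5

Up to time $T$, both the iteration and the flow are $e^{LT}$-Lipschitz in $Q_0$. It therefore suffices to treat one $Q_0$ belonging to an admissible pair. Then $R(s)=\Phi_sQ_0$ is locally Lipschitz, and $\dot R=-U'(R)-\Pi_s'$ almost everywhere.

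Take a sequence of schedules approaching $(0,\lambda)$ uniformly, and set $Q(t)=Q_k$ on $[t_k,t_{k+1})$. The iterates are bounded on $[0,T]$, because Lemma A.2 gives $\|\mathcal TQ\|^2\le\|Q\|^2+Ch(1+\|Q\|^2)$.

We double the time variable, following Bénilan (1972). Put $E(t,s)=\|Q(t)-R(s)\|^2$. For almost every $s$,

$$-2\langle Q(t)-R(s),U'(Q(t))+\Pi_s'\rangle\le-\partial_sE+2LE.$$

Fix a probability density $\varphi\in C_c^1(0,\delta)$ with $\delta\le1$. Apply (18) with the pair $(R(s),\Pi_s)$, multiply step $k$ by $\varphi(s-t_{k+1})$, and sum by parts. Replacing $R_\varepsilon$ by $R(s)$ in the summed inequality costs $O_\varphi(\varepsilon)$. Since $\varepsilon$ is arbitrary, we obtain, uniformly in $t\le T$,

$$\varphi(s-t)E(t,s)-\varphi(s)E(0,s)\le\int_0^t(2L-\partial_s)\big[\varphi(s-r)E(r,s)\big]\,dr+o(1).$$

The error tends to zero for almost every $s$. It can be taken uniformly bounded, because all the other terms are.

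Integrate over $s\in(0,T+\delta)$. The derivative term vanishes, so $E_\varphi(t)=\int\varphi(s-t)E(t,s)\,ds$ satisfies

$$E_\varphi(t)\le E_\varphi(0)+2L\int_0^tE_\varphi+o(1).$$

Finally, $|E_\varphi(t)-E(t,t)|\le C\delta$ and $E(0,0)=0$. Apply Gronwall's inequality and let $\delta\to0$. ∎

### A.9 Proof of Theorem 4.6

**Part 1.** For a large constant $a$, Lemma A.2 and Assumption 4.1 give $\mathcal Ta\le a$ and $\mathcal T(-a)\ge-a$. Hence $\mathcal T^ka$ decreases to a fixed point. Every fixed point satisfies $h|U'(Q)|\le\sigma\mathbb E\max_i|\xi_i|$ and is therefore bounded.

**Part 2.** For small $h$, Lemma A.2 and Assumption 4.1 give

$$\|\mathcal TQ\|_4^4\le\mathbb E\big(Q(Z)-hU'(Q(Z))+\sigma\xi\big)^4\le(1-ch)\|Q\|_4^4+Ch.\tag{21}$$

Fixed points are thus uniformly bounded in $L^4$, and relatively compact in $L^2$. By (18), each limit point $Q$ satisfies

$$\langle Q-R,U'(Q)+\Pi'\rangle\le0\quad\text{for all admissible }(R,\Pi).\tag{22}$$

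If $\lambda=0$, take $R=Q-U'(Q)/L$ to get $U'(Q)=0$.

If $\lambda>0$, maximality gives an admissible pair $(Q,\Pi)$ with $\Pi'=-U'(Q)$. On $\{\Pi>0\}$,

$$\big(\Gamma(\Pi)+U(Q)\big)'=Q'\big(\Pi'+U'(Q)\big)=0.$$

Up to a constant, $\Gamma(P_\lambda(\rho))$ equals $H(\lambda\rho)$ for finite $\lambda$ and $\log\rho$ for $\lambda=\infty$.

For finite $\lambda$, it follows that $H(\lambda\rho)+U$ is constant on each component of $\{\rho>0\}$. The component is bounded because $H\ge0$, and $\rho$ vanishes at its endpoints. This is the stated form. For $\lambda=\infty$, we have $\rho\propto e^{-U}$ on each component. Continuity excludes finite endpoints, so $\rho=\pi$.

**Part 3.** By (21), the iterates lie in a compact set $\mathcal C\subset\mathcal Q$. Applying Theorem 4.5 to late time windows shows that every limit point lies in $\Phi_T\mathcal C$ for every $T$.

Suppose $\lambda=\infty$. Langevin diffusion converges to $\pi$ in total variation from every point (Roberts & Tweedie, 1996, Theorem 2.1). On the line it preserves order, so its distribution functions converge uniformly over tight families of initial laws. Every limit point is therefore $\pi$.

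Suppose $U$ is strongly convex. Monotonicity makes $\Phi_T$ an $e^{-cT}$-contraction. It fixes $\pi_\lambda$, by Part 1 and the proof of Part 2. Every limit point is therefore $\pi_\lambda$.

Conversely, suppose $\mu_k\to\pi$ weakly. Then $Q_k$ converges in $L^2$ to the quantile function of $\pi$. If this limit violated (22), then (18) with small $\varepsilon$ would force $\|Q_k-R_\varepsilon\|^2\to-\infty$. So $\pi$ is a $\lambda$-equilibrium, which requires $\lambda=\infty$. ∎

### A.10 Proof of Theorem 5.1

**Part 1.** A $\lambda$-equilibrium either has one component with level above $U(x_*)$, or has at most one component in each well, with levels at most $U(x_*)$. Its mass exceeds $\lambda_c/\lambda$ in the first case and is at most $\lambda_c/\lambda$ in the second. If $\lambda>\lambda_c$, the first case must hold, and normalization fixes the level. If $\lambda=\lambda_c$, both wells must be filled to level $U(x_*)$. Now apply Theorem 4.6.

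**Part 2.** We modify the drift so that it holds mass $a$ in the left well. We then show that the resulting fixed point never meets the modification. It suffices to argue along subsequences with $a_n\to a\in\mathcal A$. We give the estimates for the left well, as the right well is symmetric.

*Modified drift.* Choose $\delta>0$ so small that $\bar x=x_*-\delta>x_-$ and

$$\lambda a<\int_{-\infty}^{\bar x}H^{-1}\big((U(\bar x)-U)_+\big)\,dx,\tag{23}$$

and likewise on the right. Let $U_-=U$ on $(-\infty,\bar x]$, and let $U_-'=\max(U',U'(\bar x))$ beyond $\bar x$. Define $U_+$ symmetrically. Both derivatives are $L$-Lipschitz, agree with $U'$ outside a compact set, and satisfy $U_+'\le U_-'$.

Set $f_n(u,x)=U_-'(x)$ for $u\le a_n$ and $f_n(u,x)=U_+'(x)$ otherwise. The map $Q\mapsto Q-hf_n(\cdot,Q)$ preserves $\mathcal Q$ and order. The arguments of Appendix A.9 therefore give fixed points

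$$Q_n=S\widetilde Q_n,\qquad\widetilde Q_n=Q_n-hf_n(\cdot,Q_n).$$

They also give a subsequential limit $Q$ and an admissible pair $(Q,\Pi)$ with $\Pi'=-U_-'(Q)$ on $(0,a)$.

*The limit stays below $\bar x$.* Suppose $a>0$. On $(0,a)$, the function $\Pi$ first strictly increases and then possibly strictly decreases. It is therefore positive there. So $H(\lambda\rho)+U_-=\ell$ on $(Q(0+),Q(a-))$, where $Q(0+)<x_-$ and $U(Q(0+))=\ell$. If $Q(a-)\ge\bar x$, then $\ell\ge U(\bar x)$, and (23) would give this interval mass greater than $a$. Hence $Q(a-)<\bar x$.

Let $\nu$ be the image under $\widetilde Q_n$ of Lebesgue measure on $(0,a_n)$, and put $\tau(x)=\nu(x,\infty)$. Whether or not $a=0$, we can now choose $x^\circ\in(x_-,\bar x)$ with $\tau(x^\circ)\to0$. It remains to exclude a thin tail.

*A bound on the tail.* Put $\gamma=\inf_{x\ge x^\circ}U_-'(x)>0$. Fix $x\ge x^\circ$ and set $u=a_n-\tau(x)$. On $(u,a_n)$ we have $\widetilde Q_n>x^\circ$, and hence $Q_n>x^\circ$. Since $\Pi[\widetilde Q_n]'=-f_n$ by (17),

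$$\gamma\tau(x)\le\Pi[\widetilde Q_n](u)-\Pi[\widetilde Q_n](a_n).$$

Mark the cut in the crossing counts by a superscript, and let $N_0=\#\{i:u<Z_i\le a_n,\ y_i\le s\}$. Then $N_-^u\le N_-^{a_n}$ and $N_+^u=N_+^{a_n}+N_0$, so

$$\min(N_-^u,N_+^u)\le\min(N_-^{a_n},N_+^{a_n})+N_-^uN_0.$$

Integrate over $s$ and take expectations. The inequality $y_+\le\sigma e^{y/\sigma-1}$ then gives

$$\gamma\tau(x)\le\frac Bh\iint_{x'\le x<x''}\mathbb E\big(x'-x''+\sqrt2\,\sigma\xi\big)_+\,\nu(dx')\,\nu(dx'')\le2B\sigma\,m_-(x)m_+(x).\tag{24}$$

Here $m_-$ and $m_+$ are the integrals of $\sigma^{-1}e^{-|x'-x|/\sigma}\nu(dx')$ over $x'\le x$ and $x'>x$, respectively.

*The tail ends.* Let $m=(m_-+m_+)/2$, the density of $\nu$ convolved with a Laplace kernel. Its tail is

$$\bar\tau(x)=\int_x^\infty m=\tau+\tfrac\sigma2(m_--m_+)\le\tau+\sigma m.$$

By (24), $\tau\le2B\sigma m^2/\gamma$. Where $\tau>0$, inserting $m_+\le\tau/\sigma$ into (24) gives $\gamma\sigma\le4B\sigma m$. Together these imply $\bar\tau\le6B\sigma m^2/\gamma$. Thus

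$$-\big(\sqrt{\bar\tau}\big)'\ge\sqrt{\gamma/(24B\sigma)}\qquad\text{wherever }x\ge x^\circ\text{ and }\tau(x)>0.$$

For any fixed $x>x^\circ$ we have $\bar\tau(x)\le\tau(x^\circ)+e^{-(x-x^\circ)/\sigma}\to0$. Integrating the differential inequality gives

$$\widetilde Q_n(a_n-)\le x+\sqrt{24B\sigma\,\bar\tau(x)/\gamma}=x+o(1).$$

Taking $x<\bar x$ shows that $Q_n(a_n-)<\bar x$ for large $n$. Symmetrically, $Q_n(a_n+)>x_*+\delta$. Hence $f_n(\cdot,Q_n)=U'(Q_n)$, and $Q_n$ is a fixed point of $\mathcal T$ with the required weights. ∎
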